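# Noisy Quantum Parity Learning without Clean Classical Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum Fourier sampling supports agnostic parity learning on noisy hardware, but the protocol of Ma, Su and Deng also consumes a few noiseless classical examples. We ask whether these can be dropped, and find a sharp threshold. If the best parity errs on less than a quarter of the inputs, $O(\log n)$ noisy samples identify it at any fixed noise strength. Beyond a quarter, $\exp(\tilde\Theta(n^{1/3}))$ samples are necessary and sufficient, however weak the noise. The lower bound holds for fault-tolerant learners making adaptive quantum queries, even if they need only find some parity with non-negligible correlation of either sign. The construction gives two Boolean functions, one almost a parity and the other uncorrelated with every parity, whose depolarized oracles are almost identical. We also prove that a learner below this query budget needs $\Omega(\log(1/\varepsilon\delta)/\varepsilon^2)$ clean examples, which matches the protocol of Ma, Su and Deng.

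---

Finding the heavy Fourier coefficients of a Boolean function is a basic task of learning theory. The Goldreich–Levin algorithm solves it with membership queries [1], and quantum Fourier sampling (QFS) solves it with quantum examples [2,3]. When the target is exactly a parity, QFS is very robust: $O(\log n)$ runs find it even if every qubit suffers constant depolarizing noise [4,5].

Building on the verification framework of Caro *et al.* [6], Ma, Su and Deng [7] extended this robustness to arbitrary targets. They turn $O(\log n)$ noisy QFS samples into a short list that contains every heavy coefficient. They then select from the list using $O(\log(1/\varepsilon\delta)/\varepsilon^2)$ *noiseless* classical examples. The second step looks harmless, but the noisy source cannot supply its data: measuring a depolarized quantum example gives an input with a constant fraction of wrong bits. It is therefore natural to ask what the noisy device can learn on its own, and how many clean examples it really needs.

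The closest earlier results concern population recovery, where listing the heavy strings of a distribution is known to be easier than weighing them [8]. De, O'Donnell and Servedio [9] and Polyanskiy, Suresh and Wu [10] showed that weighing takes $\exp(\Theta(n^{1/3}))$ samples under bit-flip noise. O'Donnell and Sharma [11] noted that this bound carries over to Pauli channels. These hard instances are classical mixtures. They do not answer our question, because the spectrum of a Boolean function is a special distribution, and a pure state or unitary oracle has coherences that other measurements could exploit.

Lower bounds for noisy quantum oracles are known for a lifted Simon problem [5,12], but there the relevant inputs form an exponentially small set, which barely affects any Fourier coefficient. Bravyi *et al.* [14] found nearly product states that agree with orthogonal states on every constant number of qubits. We need indistinguishability under measurements of all the noisy qubits together.

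In this paper, we prove that: (i) arbitrarily weak constant noise hides the difference between a near-parity and a function with no heavy coefficient; (ii) without clean examples, parity learning is efficient exactly up to error $1/4$, the unique-decoding radius of the Hadamard code; (iii) the number of clean examples used in Ref. [7] is optimal.

***Notations and framework.***— For $f:\{0,1\}^n\to\{0,1\}$, write $g=1-2f$, $\chi_s(x)=(-1)^{s\cdot x}$ and $\hat g(s)=\mathbb E_x[g(x)\chi_s(x)]$. Fix a known noise strength $p\in(0,1)$. Let $\mathcal D$ apply $\Lambda_p(\rho)=(1-p)\rho+pI/2$ to every qubit. We consider three resources.

- A *clean example* is a pair $(x,f(x))$ with $x$ uniform.
- A *noisy example* is $\mathcal D(|\psi_f\rangle\langle\psi_f|)$, where $|\psi_f\rangle=2^{-n/2}\sum_x|x,f(x)\rangle$. A run of noisy QFS measures it in the Hadamard basis.
- A *noisy query* is one use of $\mathcal O_f=\mathcal D\circ\mathcal U_f\circ\mathcal D$, where $\mathcal U_f$ is conjugation by $U_f|x,y\rangle=|x,y\oplus f(x)\rangle$. This is the oracle model of Ref. [12].

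A *noisy access* is a noisy example or a noisy query. In our lower bounds the learner is otherwise unrestricted: it may act adaptively, with perfect quantum memory and unlimited computation.

The sign of a coefficient is lost for a simple reason. The examples for the full parity and for its negation are GHZ states of opposite phase, which noise makes exponentially close (compare Ref. [13]). We therefore ask only for the frequency $s$, and use the loss
$$\ell_f(s)=\tfrac12\big(1-|\hat g(s)|\big),\qquad \mathrm{opt}(f)=\min_s\ell_f(s).$$
This is the error of the better of $s\cdot x$ and its negation. Throughout,
$$\Gamma(n)=n^{1/3}/\ln^2 n .$$

***Indistinguishable noisy oracles.***— Our first result shows that a noisy device cannot even tell whether a good parity exists.

**Theorem 1.** *Fix $p,\gamma\in(0,1)$. There is $c>0$ such that, for all large $n$, there are Boolean functions $f_0,f_1$ on $n$ bits with*
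$$\mathrm{opt}(f_0)\le\gamma,\qquad \max_s|\hat g_1(s)|\le 1/n,\qquad \|\mathcal O_{f_0}-\mathcal O_{f_1}\|_\diamond\le \exp(-c\Gamma(n)).$$
*Their noisy examples obey the same bound in trace norm.*

*Proof outline.* The full proof is in Supplementary Secs. I–IV. Let $P(x)$ be a normalized sum of $\mathrm{poly}(n)$ randomly signed parities, each on $\Theta(\log n)$ random bits. We split the constant function as $1\approx a+b$, where $a$ is supported on $P\ge r$ and $b$ on $P\le-r$. Then $a+b$ has one coefficient near $1$, while $a-b$ has no heavy coefficient. Flipping a sign across a gap is a familiar source of instability in phase retrieval [15]. Our task is to show that weak noise hides this sign from every experiment.

Expand $a$ and $b$ in products of the chosen parities. Cross terms between products that differ in many factors are destroyed by $X$ errors, because the underlying sets are large and nearly disjoint. The other cross terms reduce to signed measures observed through bit flips. Their low-order marginals almost vanish because of the gap. Their high-order marginals are small because the sets are evenly spread. Finally, we round $a\pm b$ to Boolean functions in such a way that the rounding contributes identically to both noisy oracles. ∎

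Both functions have polynomial-size circuits. Their phase states give a statement that does not mention learning.

**Corollary 1.** *With the same parameters, there are pure $n$-qubit states with $|\langle0^n|\varphi_0\rangle|\ge1-2\gamma$ and $|\langle0^n|\varphi_1\rangle|\le1/n$ whose depolarized versions are within $\exp(-c\Gamma(n))$ in trace norm.*

Estimating the fidelity of a pure state with a known product state therefore takes $\exp(\tilde\Omega(n^{1/3}))$ depolarized copies. Computational-basis measurements followed by the algorithm of Ref. [9] use $\exp(O(n^{1/3}))$ copies. Neither purity nor entangled measurements can improve the exponent $1/3$.

***Agnostic parity learning without clean examples.***— Finding a good parity can be easier than certifying one. The next theorem says exactly when.

**Theorem 2.** *Fix $p\in(0,1)$ and $\gamma\in(0,1/4)$.*

1. *If $\mathrm{opt}(f)\le\frac14-\gamma$, then $O(\log(n/\delta)/\gamma^2)$ runs of noisy QFS find the optimal $s$ with probability $1-\delta$, using a bitwise vote.*
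2. *There is $c>0$ such that, for all large $n$, there are two functions with $\mathrm{opt}\le\frac14+\gamma$ and the following property. For every learner making at most $\exp(c\Gamma(n))$ noisy accesses, on one of the two functions its output satisfies $|\hat g(s)|>1/n$ with probability at most $\frac12+o(1)$.*
3. *For every $f$ and fixed $\varepsilon>0$, $\exp(O(n^{1/3}))$ runs of noisy QFS find $s$ with $\ell_f(s)\le\mathrm{opt}(f)+\varepsilon$ with high probability.*

*Proof outline.* Details are in Sec. V. Part 1 combines the bitwise vote of Ref. [4] with the self-correction argument of Ref. [16]. Part 3 follows from Ref. [9]. For part 2, we place two different parities on the two halves of the cube, multiplying one by $a+b$ and the other by $a-b$. Only the first contributes heavy coefficients, and the noisy oracle does not reveal which one it is. ∎

In the language of $\alpha$-agnostic learning, the best efficiently achievable ratio is exactly $2$. Part 1 with $\gamma=\varepsilon/2$ gives $\ell_f(s)\le2\,\mathrm{opt}(f)+\varepsilon$ for every $f$, because the loss never exceeds $1/2$. Part 2 rules out every $\alpha<2$. An untrusted server does not remove the obstruction.

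**Corollary 2.** *Fix $p\in(0,1)$ and $\varepsilon<1/4$. For some $c>0$ and all large $n$, no verifier whose only data are $\exp(c\Gamma(n))$ noisy accesses can verify agnostic parity learning to accuracy $\varepsilon$ with completeness $2/3$ and soundness error $1/3$. This holds even if the honest prover knows $f$ and is unbounded.*

***The number of clean examples.***— We now give the learner both kinds of data.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For every $p\in(0,1)$ there is $c>0$ such that the statement below holds for all large $n$ and all $\varepsilon,\delta\in[1/n,c_0]$.*

*Suppose that a learner makes at most $\exp(c\Gamma(n))$ noisy accesses, uses $k$ clean examples, and for every $f$ outputs $s$ with $\ell_f(s)\le\mathrm{opt}(f)+\varepsilon$ with probability at least $1-\delta$. Then*
$$k\ge c_0\,\frac{\ln(1/\varepsilon\delta)}{\varepsilon^2}.$$
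*The same holds for the signed loss $(1-\hat g(s))/2$.*

*Proof outline.* Details are in Sec. VI. We superpose $\Theta(1/\varepsilon^2)$ candidate parities with the coefficients of a bent function. One candidate is multiplied by $a+b$ and all the others by $a-b$. After a randomized rounding, the noisy oracle is essentially independent of which candidate is the true one. Each clean example carries only $O(\varepsilon^2)$ bits about it. ∎

Theorem 2 of Ref. [7] attains this value of $k$ whenever the noise strength is below a constant times $\varepsilon^2$. In that regime its count of clean examples is optimal up to a constant factor, including the logarithm. Superpolynomially many additional noisy queries would not reduce it.

***Discussion.***— At fixed accuracy and weak noise, a constant number of clean classical examples lowers the quantum cost of agnostic parity learning from $\exp(\tilde\Theta(n^{1/3}))$ to $O(\log n)$. The lower bound needs both a dense spectrum and unheralded errors. Population recovery gives the magnitudes $|\hat g(s)|$ in polynomial time for sparse spectra [17] and for heralded erasures [18].

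Our bounds are asymptotic, and the constant $c$ is small when $p$ is small, so we make no claim about present device sizes. A factor $\ln^2n$ remains between the exponents of the upper and lower bounds. It also remains open how fast $\gamma$ may decrease with $n$ in Theorem 1.

---

# Supplementary Materials

We identify bit strings with sets, write $+$ for XOR and $|x|$ for Hamming weight. For $\eta\in(0,1/2)$ put $\mu=1-2\eta$. The strings $e,e'$ always have independent Bernoulli$(\eta)$ bits, so $\mathbb E\chi_u(e)=\mu^{|u|}$. Implied constants may depend on the fixed parameters $p,\eta,\gamma,r$, and $n$ is sufficiently large.

## I. Lemmas

We use three published facts.

**(F1)** [19, Lemma 25] There is $C_0\ge1$ such that, for $\Delta,\epsilon\in(0,1/2)$, some real polynomial of degree at most $C_0\ln(1/\epsilon)/\Delta$ is bounded by $1$ on $[-2,2]$ and is within $\epsilon$ of $\mathrm{sgn}(t)$ for $\Delta\le|t|\le2$. We also use Chebyshev's growth bound: a polynomial of degree at most $M$ that is bounded by $1$ on $[-T,T]$ is bounded by $(2|t|/T)^M$ outside that interval.

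**(F2)** [20, Theorem 9.21] A polynomial $F$ of degree $l$ in independent uniform signs satisfies $\|F\|_q\le q^{l/2}\|F\|_2$ for $q\ge2$.

**(F3)** [21, Theorem 4.7] Let $\Phi$ be a seminorm on $\mathbb R^m$ with $\Phi(c)\le\epsilon\|c\|_2$. For uniform signs $\sigma$, the probability that $\Phi(\sigma)$ exceeds its median by more than $t$ is at most $4\exp(-t^2/8\epsilon^2)$.

For a real matrix $R$, its factorization norm is
$$\|R\|_{\rm S}=\min\Big\{\max_x\|u_x\|\,\max_y\|v_y\|\ :\ R(x,y)=\langle u_x,v_y\rangle\Big\}.$$
This is a norm [22]. It is submultiplicative under entrywise products. It is unchanged by transposition, by repeating rows or columns, by changing their signs, and by padding with zeros. In particular, $\sum_uk(u)\chi_u(x+y)$ has norm at most $\sum_u|k(u)|$, and $\mu^{|x+y|}$ has norm at most $1$.

**Lemma S1.** *The map that multiplies $\rho$ entrywise by $R$ has diamond norm at most $\|R\|_{\rm S}$. We call $R$ the kernel of this map.*

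*Proof.* The map is $\rho\mapsto\mathrm{tr}_2(V_1\rho V_2^\dagger)$, where $V_1|x\rangle=|x\rangle|u_x\rangle$ and $V_2|y\rangle=|y\rangle|v_y\rangle$. These operators have norms $\max_x\|u_x\|$ and $\max_y\|v_y\|$. ∎

Let $\mathcal M_f$ be the channel that applies the random unitary $Z^{e'}X^eU_fX^e$, with the errors acting on the $n$ input qubits. Write the label qubit in the Hadamard basis, with $c=0$ for $|+\rangle$ and $c=1$ for $|-\rangle$. Then $\mathcal M_f$ has kernel
$$\big((x,c),(x',c')\big)\longmapsto\mu^{|x+x'|}\;\mathbb E_e\big[g(x+e)^c\,g(x'+e)^{c'}\big].\tag{S1}$$

**Lemma S2.** *For every $p\in(0,1)$ there is $\eta>0$ such that one use of $\mathcal M_f$, together with operations independent of $f$, simulates any one of the following: a noisy query, a noisy example, or a depolarized copy of the phase state $2^{-n/2}\sum_xg(x)|x\rangle$.*

*Proof.* The simulator adds the noise on the label qubit itself. On an input qubit, $Z$ errors commute with $U_f$. The noise of a query is thus described by three bits: the $X$ error before, the $X$ error after, and the total $Z$ error. Their law $Q$ has full support on $\mathbb F_2^3$.

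Let $Q_\eta$ be the corresponding law for $\mathcal M_f$. As $\eta\to0$, all its Fourier coefficients tend to $1$. Hence the solution $Q'$ of $Q=Q'*Q_\eta$ tends to $Q$, and it is a probability distribution for small $\eta$. Adding errors drawn independently from $Q'$ on each qubit turns $\mathcal M_f$ into $\mathcal O_f$.

Since $X^e$ fixes $|+\rangle^{\otimes n}$, applying $\mathcal M_f$ to $|+\rangle^{\otimes n}|0\rangle$ or $|+\rangle^{\otimes n}|-\rangle$ gives the example or the phase state with error $Z^{e'}X^e$. The same deconvolution on $\mathbb F_2^2$ completes the simulation. ∎

From now on we fix this $\eta$ and prove all lower bounds for $\mathcal M_f$.

**Lemma S3.** *Let $\delta$ be a signed measure on $\{0,1\}^n$, and let $\delta^\eta$ be its convolution with the law of $e$. Put $\delta[W]=\sum_{u\supseteq W}\delta(u)$ and $\lambda=\mu^2/(\eta(1-\eta))$. Then*
$$\|\delta^\eta\|_1^2\le\sum_{W\subseteq[n]}\lambda^{|W|}\,\delta[W]^2 .$$

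*Proof.* Let $\psi_i(z)=(z_i-\eta)/\sqrt{\eta(1-\eta)}$. The products $\psi_W=\prod_{i\in W}\psi_i$ are orthonormal under the law of $e$. Relative to that law, $u+e$ has density $\prod_{i\in u}(1+\sqrt\lambda\,\psi_i)$. So $\delta^\eta$ has density $\sum_W\lambda^{|W|/2}\delta[W]\psi_W$. Bound its $L^1$ norm by its $L^2$ norm. ∎

## II. Splitting the constant function

For real functions $a,b$ on $\{0,1\}^n$ define
$$R_{a,b}(x,y)=\mu^{|x+y|}\,\mathbb E_e[a(x+e)\,b(y+e)].$$

**Proposition S1.** *Fix $\eta,r\in(0,1/2)$. For all large $n$ there are $a,b:\{0,1\}^n\to[0,1]$ with disjoint supports such that:*

1. *$\mathbb Ea,\ \mathbb Eb\ge\frac12-r$;*
2. *$|\mathbb Ea-\mathbb Eb|\le3/n^2$, and $|\hat a(u)|,|\hat b(u)|\le3/n^2$ for all $u\ne0$;*
3. *$\|R_{a,b}\|_{\rm S}\le\exp(-\Omega(\Gamma(n)))$.*

*Proof.* Set
$$K=1+3\lambda,\qquad j=\Big\lceil\frac{8\ln n}{\ln(1/\mu)}\Big\rceil,\qquad m=\lceil n^4K^{2j}\rceil,$$
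$$D=\lfloor c_1\Gamma(n)\rfloor,\qquad L=D\ln n,\qquad M=\lceil(40C_0L/r)^2\rceil,\qquad k_0=\Big\lfloor\frac{D}{8\ln m}\Big\rfloor .$$
Then $\mu^j\le n^{-8}$, $m=n^{O(1)}$ and $M=O(n^{2/3}/\ln^2n)$. Moreover $j^2M^2/n=O(D^4\ln^6n/n)=O(c_1^3D)$. We can therefore fix the constant $c_1>0$ so that
$$6Kj^2M^2/n\le D/4.\tag{S2}$$

**Step 1: the sets.** Choose $S_1,\dots,S_m$ independently and uniformly among the $j$-subsets of $[n]$. For a large constant integer $h$, with probability $1-o(1)$ we have both
$$\Big|\bigcup_{i\in v}S_i\Big|\ge(j-h)|v|\qquad\text{for all }v\subseteq[m],\ |v|\le2M,$$
$$\frac1m\sum_iK^{|S_i\cap U|}\le\exp(Kj|U|/n)+\frac1n\qquad\text{for all }U\subseteq[n].$$

For the first claim, reveal the points of $k\le2M$ given sets one at a time. Each point repeats an earlier one with conditional probability at most $jk/(n-j)\le n^{-1/4}$. The probability that some $k$ sets have at least $hk$ repeats is at most $(m2^jn^{-h/4})^k$, which is at most $n^{-k}$ for large $h$.

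For the second claim,
$$\mathbb EK^{|S_i\cap U|}=\sum_{W\subseteq U}(K-1)^{|W|}\Pr[W\subseteq S_i]\le(1+Kj/n)^{|U|}.$$
Each term of the average lies in $[0,K^j]$. By Hoeffding's inequality, a fixed $U$ fails with probability at most $\exp(-2n^2)$, and we take a union bound.

Fix such sets. For $v\subseteq[m]$ let $Cv=\sum_{i\in v}S_i$, the sum being XOR. If $|v|\le2M$, at most $h|v|$ points are covered more than once, and at least $(j-2h)|v|\ge j|v|/2$ points are covered exactly once. Therefore
$$\mu^{|Cv|}\le n^{-4|v|}\qquad\text{if }|v|\le2M,\tag{S3}$$
$$|Cv\cap Cw|\le h(|v|+|w|)\qquad\text{if }v\cap w=\emptyset,\ |v|+|w|\le2M.\tag{S4}$$
Since $Kj^2M/n\le1$, we also have
$$\frac1m\sum_i\big(K^{|S_i\cap U|}-1\big)\le\frac{2Kj|U|+1}{n}\qquad\text{if }|U|\le jM.\tag{S5}$$

**Step 2: a polynomial step function.** We approximate a step on a long interval and control the tails by moments, as in Ref. [23]. Let $T=20\sqrt M$. Apply (F1) in the variable $(t-3r/2)/T$, with $\Delta=r/2T$ and $\epsilon=\exp(-L)$. This gives a polynomial $q$ of degree at most $2C_0LT/r\le M$ with
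$$0\le q\le1\text{ on }[-T,T],\qquad q\le\exp(-L)\text{ on }[-T,r],\qquad q\ge1-\exp(-L)\text{ on }[2r,T].$$
Let $\alpha(t)=q(t)\,\mathbf 1[r\le t\le T]$. Then $|q(t)-\alpha(t)|\le\exp(-L)+(2|t|/T)^M$ for all $t$. Hence, for any random variable $Y$,
$$\|Y\|_{2M}\le3\sqrt M\quad\Longrightarrow\quad\|q(Y)-\alpha(Y)\|_2\le\exp(-L)+0.3^M\le2\exp(-L).\tag{S6}$$

On the auxiliary cube $\xi\in\{\pm1\}^m$ define
$$P(\xi)=m^{-1/2}\sum_i\xi_i,\qquad A=q(P),\qquad B=q(-P).$$
Write $A=\sum_{s\subseteq[m]}\hat A(s)\xi^s$ with $\xi^s=\prod_{i\in s}\xi_i$, and likewise for $B$. These coefficients depend only on $|s|$ and vanish for $|s|>M$. For uniform $\xi$, (F2) shows that (S6) applies to $\pm P$. In particular $\|A\|_2,\|B\|_2\le2$.

**Step 3: the signs.** Choose uniform signs $\sigma_1,\dots,\sigma_m$ and put $\xi_i(x)=\sigma_i\chi_{S_i}(x)$. We need two properties to hold for every $x$ at once. The first is
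$$\big(\mathbb E_e\,P(\xi(x+e))^{2M}\big)^{1/2M}\le3\sqrt M.\tag{S7}$$
The left side is a seminorm $\Phi_x(\sigma)$. By (F2), $\mathbb E_\sigma\Phi_x^{2M}\le(2M)^M$, so its median is at most $2\sqrt M$.

To bound its Lipschitz constant, let $c\in\mathbb R^m$ and let $Y_i$ be independent signs of mean $n^{-4}$. Expand the power, and apply (S3) to the set of indices of odd multiplicity. This gives
$$\mathbb E_e\Big(\sum_ic_i\chi_{S_i}(x+e)\Big)^{2M}\le\mathbb E\Big(\sum_i|c_i|Y_i\Big)^{2M}.$$
By symmetrization and (F2), $\|\sum_i|c_i|Y_i\|_{2M}\le n^{-4}\|c\|_1+2\sqrt{2M}\|c\|_2$. Hence
$$\Phi_x(c)\le\big(n^{-4}+2\sqrt{2M/m}\big)\|c\|_2\le\|c\|_2/n.$$
By (F3) and a union bound, (S7) holds for all $x$ with probability $1-o(1)$.

For the second property, let $\beta=\mu^{-2}-1$. For $E\in\{A,B\}$, $u,I\subseteq[m]$ and $W\subseteq[n]$, define
$$F^{E,l}_{u,I,W}(x)=\xi(x)^u\sum_{\substack{|v|=l,\ v\cap u=\emptyset\\ v\supseteq I,\ Cv\supseteq W}}\hat E(u\cup v)\,\mu^{|Cv|}\,\xi(x)^v .$$
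We require that, for all $x$, both choices of $E$, all $1\le k\le2M$ and all $0\le l\le k$,
$$N:=\sum_{u,\,I,\,|W|\le hk}\beta^{|W|}\,F^{E,l}_{u,I,W}(x)^2\le8n^{k-6l}.\tag{S8}$$

To prove this, note that for $|v|\le k$,
$$\sum_{W\subseteq Cv,\ |W|\le hk}\beta^{|W|}\le(1+\beta j)^{hk}\sum_{W\subseteq Cv}j^{-|W|}\le\big(3(1+\beta j)^h\big)^k\le n^k.$$
A set $s$ of size at most $M$ has at most $M^l$ subsets $v$ of size $l$, and each of these has $2^l$ subsets $I$. Orthogonality of the monomials in $\sigma$, together with (S3), gives
$$\mathbb E_\sigma N\le4\,(2M)^l\,n^{-8l}\,n^k.$$
Apart from the sign $\xi(x)^u$, each $F$ is a polynomial of degree $l$ in $\sigma$. The triangle inequality and (F2) give $\|N\|_{2n}\le(4n)^l\,\mathbb E_\sigma N\le4n^{k-6l}$, where we used $8M\le n$. By Markov's inequality, each instance of (S8) fails with probability at most $2^{-2n}$. There are $O(M^22^n)$ instances.

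We fix signs for which (S7) and (S8) both hold.

**Step 4: the functions.** Define
$$a(x)=\alpha\big(P(\xi(x))\big),\qquad b(x)=\alpha\big(-P(\xi(x))\big).$$
They take values in $[0,1]$ and have disjoint supports. By (S6) and (S7), $a$ is within $2\exp(-L)$ of
$$A(\xi(x))=\sum_s\hat A(s)\,\sigma^s\chi_{Cs}(x)$$
in $L^2$ under the law of $x_0+e$, for every $x_0$. Averaging over $x_0$ gives the same bound under the uniform law. The same statements hold for $b$ and $B$.

By (S3), the map $s\mapsto Cs$ is injective on sets of size at most $M$. By symmetry, $|\hat A(s)|=|\hat B(s)|\le2/\sqrt m\le2/n^2$ for $s\neq\emptyset$, and $\hat A(\emptyset)=\hat B(\emptyset)$. This proves part 2. The central limit theorem gives $\hat A(\emptyset)\ge\frac12-2r/\sqrt{2\pi}-o(1)$, which proves part 1.

For part 3, write $ab-AB=(a-A)b+A(b-B)$. Replacing $a,b$ by $A\circ\xi,B\circ\xi$ then changes $R_{a,b}$ by at most $6\exp(-L)$ in $\|\cdot\|_{\rm S}$. The new matrix is $\mu^{|x+y|}\sum_{k=0}^{2M}G_k(x,y)$, where
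$$G_k(x,y)=\sum_{|s+t|=k}\hat A(s)\hat B(t)\,\xi(x)^s\,\xi(y)^t\,\mu^{|C(s+t)|}.$$

**Step 5: the terms with $k>k_0$.** Write $s=u\cup v$ and $t=u\cup w$, with $u,v,w$ pairwise disjoint and $|v|+|w|=k$. For arbitrary $v,w$ with $|v|+|w|=k$, we have
$$\mathbf 1[v\cap w=\emptyset]\;\mu^{|Cv+Cw|}=\mu^{|Cv|+|Cw|}\sum_{I\subseteq v\cap w}(-1)^{|I|}\sum_{\substack{W\subseteq Cv\cap Cw\\|W|\le hk}}\beta^{|W|}.$$
Indeed, the sum over $I$ enforces disjointness. By (S4) the size restriction on $W$ is then vacuous, so the sum over $W$ equals $\mu^{-2|Cv\cap Cw|}$. It follows that
$$G_k(x,y)=\sum_{l=0}^k\ \sum_{u,\,I,\,|W|\le hk}(-1)^{|I|}\beta^{|W|}\,F^{A,l}_{u,I,W}(x)\,F^{B,k-l}_{u,I,W}(y).$$
For each $l$ this is an inner product of two vectors whose squared lengths are bounded by (S8). Hence $\|G_k\|_{\rm S}\le8(k+1)n^{-2k}$, and
$$\sum_{k>k_0}\|G_k\|_{\rm S}\le n^{-k_0}.\tag{S9}$$

**Step 6: the terms with $k\le k_0$.** Fix $v=s+t$ with $|v|\le k_0$. Let $\delta$ be the signed measure that puts mass $\hat A(s)\hat B(s+v)$ on $Cs$. The contribution of $v$ is
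$$\mu^{|Cv|}\,\xi(y)^v\,\mu^{|x+y|}\sum_u\delta(u)\chi_u(x+y)=\mu^{|Cv|}\,\xi(y)^v\sum_u\delta^\eta(u)\chi_u(x+y).$$
Its norm is at most $\|\delta^\eta\|_1$. We apply Lemma S3 and split the sum at $|W|=D$.

*Small $W$.* We have
$$\delta[W]=2^{-|W|}\sum_{z\subseteq W}(-1)^{|z|}\sum_u\delta(u)\chi_z(u).$$
Put $\omega_i=\chi_z(S_i)$, and write $\xi\omega$ for the coordinatewise product. For uniform $\xi$,
$$\sum_u\delta(u)\chi_z(u)=\mathbb E_\xi\big[A(\xi\omega)B(\xi)\xi^v\big].$$
By (S6) and the gap between the two supports, the absolute value is at most
$$6\exp(-L)+\Pr\big[P(\xi\omega)-P(\xi)\ge2r\big].$$
If $|z|\le D$, then (S5) shows that at most a fraction $n^{-1/2}$ of the $\omega_i$ equal $-1$. Hoeffding's inequality bounds the last probability by $\exp(-r^2\sqrt n/2)\le\exp(-L)$. Thus $|\delta[W]|\le7n^{-D}$ for $|W|\le D$, and
$$\sum_{|W|\le D}\lambda^{|W|}\delta[W]^2\le49\,n^{-2D}(1+n\lambda)^D\le\exp(-D).$$

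*Large $W$.* Let $c(s)=|\hat A(s)\hat B(s+v)|$, so that $\sum_sc(s)\le4$. Since $K=1+3\lambda$,
$$\sum_{|W|>D}\lambda^{|W|}\delta[W]^2\le3^{-D}\sum_{s,s'}c(s)c(s')\,K^{|Cs\cap Cs'|}.$$
Fix $s'$ with $c(s')\ne0$ and let $U=Cs'$. Then $|U|\le jM$ and $K^{|Cs\cap U|}\le\prod_{i\in s}K^{|S_i\cap U|}$.

The factors with $i\in v$ contribute at most $K^{jk_0}\le m^{k_0/2}\le\exp(D/16)$. By (S5), the factors with $i\notin v$ have average at most $1+6Kj^2M/n$. The weight $c(s)$ is invariant under permutations of $[m]\setminus v$. Maclaurin's inequality states that the mean product over $l$-subsets of positive numbers is at most the $l$-th power of their mean. Together with (S2), it gives
$$\sum_sc(s)K^{|Cs\cap U|}\le4\exp(D/16)\,(1+6Kj^2M/n)^M\le4\exp(5D/16).$$
So the large sets $W$ contribute at most $16\exp(-11D/16)$.

The two estimates give $\|\delta^\eta\|_1\le\exp(-D/4)$. There are at most $2m^{k_0}\le2\exp(D/8)$ choices of $v$. Adding (S9) and the error from Step 4, we obtain
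$$\|R_{a,b}\|_{\rm S}\le6\exp(-L)+n^{-k_0}+2\exp(-D/8).$$
Since $\ln m=O(\ln n)$, this is $\exp(-\Omega(D))$. ∎

## III. Rounding to Boolean functions

Let $n_0=\lfloor\rho n\rfloor$ for a small constant $\rho>0$, and let $0\le d\le n_0$. Let $\mathbb F$ be the field with $2^{2n_0}$ elements. Split the $n$ input bits as $(x,y)$, where $x$ has $n_0$ bits.

By the Gilbert–Varshamov bound, for small $\rho$ there is a binary matrix $\mathsf G$ with $d+4n_0+1$ rows and $n-n_0$ columns such that every nontrivial combination of its rows has weight at least $n/5$. Write
$$\mathsf Gy=(w,z_0,z_1,z_2)\in\{0,1\}^d\times\mathbb F\times\mathbb F\times\{0,1\},\qquad t=(x,w).$$
Every nontrivial character of $\mathsf Ge$ has mean at most $\mu^{n/5}$. So for small $\rho$, the vector $\mathsf Ge$ is within $2^{5n_0+1}\mu^{n/5}=\exp(-\Omega(n))$ of uniform in total variation.

Let $\phi(t)\in[-1,1]$, and let $\bar\phi$ be $\phi$ rounded toward zero to a multiple of $2/|\mathbb F|$. For each such multiple $\tau\in[0,1]$, fix a function $H_\tau:\mathbb F\to\{\pm1\}$ of mean $\tau$. Given an injection $\kappa$ and an arbitrary map $\pi$ from the values of $t$ to $\mathbb F$, define the Boolean function $f_\phi$ by
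$$g_\phi(x,y)=(-1)^{z_2}\,\mathrm{sgn}(\phi(t))\;H_{|\bar\phi(t)|}\big(z_0+z_1\kappa(t)+\pi(t)\big),$$
with $\mathrm{sgn}(0)=1$. Finally, let $\theta=(e,\omega)$ with $\omega$ uniform in $\{0,1\}^d$, and put
$$R_\phi(t,t')=\mu^{|x+x'|}\,\mathbb E_\theta[\phi(t+\theta)\phi(t'+\theta)].$$

**Lemma S4.**

*(a) For every $u$, the coefficient of $g_\phi$ at the character $(-1)^{z_2}\chi_u(t)$ is within $2^{-n_0}$ of $\hat\phi(u)$. All other coefficients have magnitude at most $2^{-n_0}$.*

*(b) If $|\phi|=|\phi'|$ pointwise and the same $\kappa,\pi$ are used, then*
$$\|\mathcal M_{f_\phi}-\mathcal M_{f_{\phi'}}\|_\diamond\le\|R_\phi-R_{\phi'}\|_{\rm S}+\exp(-\Omega(n)).$$

*(c) Let $\kappa,\pi$ be independent and uniformly random. There is a channel $\mathcal I_\phi$, independent of $\kappa$ and $\pi$, with the following two properties.*

- *Consider an experiment with $N$ uses of $\mathcal M_{f_\phi}$ and $k$ clean examples. Replace each use by $\mathcal I_\phi$, and each label by an independent sign of mean $(-1)^{z_2}\phi(t)$. The output law changes by at most $(N+k)^2\exp(-\Omega(n))$ in total variation.*
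- *Suppose that, for every $x$, the variables $|\phi(x,w)|$ and $|\phi'(x,w)|$ have the same law for uniform $w$. Then $\|\mathcal I_\phi-\mathcal I_{\phi'}\|_\diamond$ obeys the bound in (b).*

*Proof.* (a) The linear map $(x,y)\mapsto(t,z)$ is onto, so it suffices to consider characters of $(t,z)$. Those without the factor $(-1)^{z_2}$ have coefficient zero. Averaging $g_\phi$ over $z_0,z_1$ leaves $(-1)^{z_2}\bar\phi(t)$, which gives the first claim.

Every remaining character contains a factor $(-1)^{\mathrm{tr}(c_0z_0+c_1z_1)}$ with $(c_0,c_1)\ne0$. The average over $z_0,z_1$ then vanishes unless $c_1=c_0\kappa(t)$, and this holds for at most one $t$.

(b) We suppress the $Z$ errors on $y$, which are an $f$-independent last step of all the channels considered. At a cost of $\exp(-\Omega(n))$ in diamond norm, we replace the shift $\mathsf Ge$ in (S1) by a uniform shift.

The blocks of the kernel with $c\ne c'$ now vanish, because of the factor $(-1)^{z_2}$. The block $c=c'=0$ does not depend on $\phi$. Consider the block $c=c'=1$, and condition on the shift $\theta$ of $t$.

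If $t\ne t'$, the two arguments of $H$ are independent and uniform, because $\kappa$ is injective. If $t=t'$, they are uniform and differ by $\Delta_0+\Delta_1\kappa(t+\theta)$, where $\Delta_i=z_i+z_i'$. The block therefore equals
$$(-1)^{z_2+z_2'}\Big[R_{\bar\phi}(t,t')+\mathbf 1[t=t']\;\mathbb E_\theta\,J_{|\bar\phi(t+\theta)|}\big(\Delta_0+\Delta_1\kappa(t+\theta)\big)\Big],\tag{S10}$$
where $J_\tau(\Delta)=\mathbb E_U[H_\tau(U)H_\tau(U+\Delta)]-\tau^2$. The second term is the same for $\phi$ and $\phi'$. Also $\|R_{\bar\phi}-R_\phi\|_{\rm S}\le4/|\mathbb F|$. Lemma S1 now gives (b).

(c) Make the same replacement in each use. The kernel (S10) does not involve $\pi$. The clean examples have distinct values of $t$, except with probability $k^22^{-n_0}$. When they do, $\pi$ makes their labels independent of one another and of $\kappa$, with means $(-1)^{z_2}\bar\phi(t)$. Replacing $\bar\phi$ by $\phi$ in these means costs at most $k/|\mathbb F|$.

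The channel with kernel (S10) can be implemented as follows.

1. Measure $c$. If $c=0$, go to step 4.
2. Draw $\theta$, apply the phase $(-1)^{z_2}$, and measure with the two diagonal Kraus operators $\bar\phi(t+\theta)$ and $(1-\bar\phi(t+\theta)^2)^{1/2}$.
3. On the second outcome, measure $t$, set $\tau=|\bar\phi(t+\theta)|$, and look up $\kappa(t+\theta)$. Apply the kernel $J_\tau(\Delta_0+\Delta_1\kappa(t+\theta))/(1-\tau^2)$.
4. Apply $Z^{e'}$ to $x$.

The kernel in step 3 defines a channel, because $J_\tau$ has nonnegative Fourier coefficients that sum to $1-\tau^2$.

In this implementation $\kappa$ is read classically, at most once per use. The shift $\theta$ is independent of the input state. Given the past, any specified point is therefore looked up with probability at most $\max_\theta\Pr[\theta]\le(1-\eta)^{n_0}$. A lookup at a new point returns a value within $N/|\mathbb F|$ of uniform. So at total cost $N^2\exp(-\Omega(n))$ we may answer each lookup with a fresh uniform element of $\mathbb F$. This defines $\mathcal I_\phi$.

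For $\mathcal I_\phi$, the second term of (S10) depends on $\phi$ only through the law of $|\phi(t+\theta)|$. The last claim follows as in (b). ∎

From now on $a,b$ are the functions of Proposition S1 on $n_0$ bits. All our instances have the form
$$\phi(x,w)=\sum_{v\in\{0,1\}^d}c_v\big(a(x)+\sigma_vb(x)\big)\chi_v(w),\qquad\sum_vc_v^2\le1,\quad\sigma_v=\pm1.\tag{S11}$$
Averaging over $\omega$ gives
$$R_\phi=\sum_vc_v^2\,\chi_v(w+w')\big[R_{a,a}+R_{b,b}+\sigma_v(R_{a,b}+R_{b,a})\big].$$
So if $\phi$ and $\phi'$ differ only in the signs $\sigma_v$, then
$$\|R_\phi-R_{\phi'}\|_{\rm S}\le4\|R_{a,b}\|_{\rm S}\le\exp(-\Omega(\Gamma(n))).\tag{S12}$$
Proposition S1 also describes the spectrum:
$$\hat\phi(0,v)=c_v(\mathbb Ea+\mathbb Eb)\ \text{ if }\sigma_v=+1,\qquad|\hat\phi(u,v)|\le6|c_v|/n_0^2\ \text{ in all other cases.}\tag{S13}$$

## IV. Proof of Theorem 1 and Corollary 1

Take $r=\gamma/2$ and $d=0$. Let $f_0=f_{a+b}$ and $f_1=f_{a-b}$, with the same $\kappa$ and $\pi$.

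By (S13) and Lemma S4(a), $g_0$ has a coefficient $\hat g_0(s^*)\ge1-\gamma-2^{-n_0}\ge1-2\gamma$. Every coefficient of $g_1$ has magnitude at most $6/n_0^2+2^{-n_0}\le1/n$.

Since $a$ and $b$ have disjoint supports, $|a+b|=|a-b|$. Lemma S4(b) and (S12) give
$$\|\mathcal M_{f_0}-\mathcal M_{f_1}\|_\diamond\le\exp(-\Omega(\Gamma(n))).$$
Lemma S2 transfers this bound to noisy queries, noisy examples and depolarized phase states. This proves Theorem 1.

For Corollary 1, apply a Hadamard gate to every qubit of both phase states, followed by $X^{s^*}$. These single-qubit unitaries commute with depolarizing noise, and the amplitude on $|0^n\rangle$ becomes $\hat g_i(s^*)$. ∎

To obtain polynomial-size circuits, take $\pi=0$, let $\kappa$ pad its argument with zeros, and let $H_\tau$ be a threshold function. The sum $P(\xi(x))$ has $m=n^{O(1)}$ terms and takes at most $m+1$ values, so $\bar\phi$ can be read from a table.

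## V. Proof of Theorem 2 and Corollary 2

*Part 1.* Ideal QFS outputs $(0^n,0)$ with probability $1/2$ and $(s,1)$ with probability $\hat g(s)^2/2$. The noisy output $(\tilde s,\tilde y)$ has each bit flipped independently with probability $p/2$. Put $\nu=1-p$ and
$$m_i=\sum_s\hat g(s)^2(-1)^{s_i}=\mathbb E_x\big[g(x)\,g(x+\{i\})\big].$$
Then $\mathbb E(-1)^{\tilde s_i}=\nu(1+m_i)/2$ and $\mathbb E(-1)^{\tilde s_i+\tilde y}=\nu^2(1-m_i)/2$. So the statistic
$$V_i=(-1)^{\tilde s_i}\big(\nu-(-1)^{\tilde y}\big)\in[-2,2]$$
has mean $\nu^2m_i$.

Suppose that $g$ agrees with $\chi_{s^*}$ or with $-\chi_{s^*}$ outside a fraction $\frac14-\gamma$ of the inputs. By a union bound, $g(x)g(x+\{i\})=(-1)^{s_i^*}$ with probability at least $\frac12+2\gamma$. Hence $(-1)^{s_i^*}m_i\ge4\gamma$. By Hoeffding's inequality, after $O(\log(n/\delta)/(\nu^4\gamma^2))$ runs the signs of the empirical means of the $V_i$ give all bits of $s^*$ with probability $1-\delta$.

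*Part 2.* Take $r=\gamma$, $d=2$, and
$$\phi_\pm=\mathbf 1[w_1=0]\,(a\pm b)+\mathbf 1[w_1=1]\,(-1)^{w_2}(a\mp b).$$
Both have the form (S11) with the same $c_v=\pm\frac12$, and $|\phi_+|=|\phi_-|$. By (S13) and Lemma S4(a), both Boolean functions have $\mathrm{opt}\le\frac14+\gamma$.

The only coefficients of magnitude above $1/n$ come from $v\in\{00,10\}$ for $\phi_+$, and from $v\in\{01,11\}$ for $\phi_-$. So no output succeeds on both functions. By Lemmas S2 and S4(b) and by (S12), the output laws of a learner with $N$ noisy accesses differ by at most $N\exp(-\Omega(\Gamma(n)))$ on the two functions. This is $o(1)$ when $N\le\exp(c\Gamma(n))$ and $c$ is small. The two success probabilities therefore sum to at most $1+o(1)$.

*Part 3.* Theorem 1.1 of Ref. [9] states that, at a fixed known flip rate, any distribution on $n$ bits can be estimated to $\ell_\infty$ accuracy $\epsilon$ with $\mathrm{poly}(n,1/\epsilon)\exp(O(n^{1/3}\ln^{2/3}(1/\epsilon)))$ samples and time. Apply it to the $(n+1)$-bit QFS output with accuracy at most $\varepsilon^2$. Return the $s$ with the largest estimate at $(s,1)$. Then $\hat g(s)^2\ge\max\hat g^2-4\varepsilon^2$, so $\ell_f(s)\le\mathrm{opt}(f)+\varepsilon$. ∎

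*Proof of Corollary 2.* Use the pair from part 2 with $\gamma<\frac14-\varepsilon$, so that no $s$ is $\varepsilon$-optimal for both functions. On the first function, the honest prover makes the verifier output a correct answer with probability at least $2/3$. On the second function, a cheating prover behaves exactly as the honest prover would on the first. The verifier then outputs a wrong answer with probability at least $2/3-o(1)$. ∎

## VI. Proof of Theorem 3

Take $r=1/20$. Let $Q=2^d$ be the largest power of $4$ with $\sqrt Q\le1/(11\varepsilon)$, so that $\sqrt Q>1/(22\varepsilon)$. For small $c_0$ we have $Q\ge16$.

Let $\Theta(w)=(-1)^{w_1w_2+\dots+w_{d-1}w_d}$. All its Fourier coefficients equal $\pm Q^{-1/2}$, and the set $I$ of frequencies with a positive coefficient has size at least $Q/2$. For $i\in I$ define
$$\phi_i(x,w)=\tfrac14\Big[\big(a(x)-b(x)\big)\Theta(w)+2Q^{-1/2}\,b(x)\,\chi_i(w)\Big].$$
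This has the form (S11), with $c_v=\hat\Theta(v)/4$ and with $\sigma_v=+1$ only for $v=i$. Pointwise, $|\phi_i|\le\frac12$ and $|\phi_i-\phi_{i'}|\le Q^{-1/2}$. The target is $f_{\phi_i}$, with $\kappa$ and $\pi$ random.

*The learner must identify $i$.* By (S13) and Lemma S4(a), the coefficient that corresponds to $(0,i)$ is at least $0.9/(4\sqrt Q)-2^{-n_0}$. Since $Q\le n^2$, it exceeds the magnitude of every other coefficient by at least $1/(5\sqrt Q)$. Every other output thus has excess loss at least $1/(10\sqrt Q)>\varepsilon$, for both the signed and the unsigned loss.

*The noisy accesses do not help.* If $b(x)=0$, then $|\phi_i|=a(x)/4$. Otherwise
$$|\phi_i(x,w)|=\tfrac14\,b(x)\big(1-2Q^{-1/2}\,\Theta(w)\chi_i(w)\big),$$
where $\Theta(w)\chi_i(w)$ is a sign of mean $Q^{-1/2}$ for every $i\in I$. So for each $x$, the law of $|\phi_i(x,w)|$ does not depend on $i$.

We may assume $k\le n^3$, since otherwise there is nothing to prove. By Lemmas S2 and S4(c) and by (S12), we can replace the noisy oracle by a channel that is independent of $i$. We can also replace the labels by independent signs of mean $(-1)^{z_2}\phi_i(t)$. For small $c$, this changes the output law by $\exp(-\Omega(\Gamma(n)))\le\delta$. We obtain a procedure that, for each $i\in I$, recovers $i$ from $k$ independent examples with error probability at most $2\delta$.

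*Each example carries little information.* The relative entropy between two signs with means $u$ and $u'$ is at most $(u-u')^2/(1-u'^2)$. The relative entropy between the $k$-example laws for $i$ and $i'$ is therefore at most $4k/(3Q)$. Fano's inequality, with $i$ uniform on $I$, gives
$$\frac{4k}{3Q}\ge(1-2\delta)\ln\frac Q2-\ln2 .$$
By the Bretagnolle–Huber inequality, the two errors of any test sum to at least $\frac12\exp(-\mathrm{KL})$, where $\mathrm{KL}$ is the relative entropy between the two hypotheses. Applied to two values of $i$, it gives
$$\frac{4k}{3Q}\ge\ln\frac1{8\delta}.$$
Since $Q>1/(484\varepsilon^2)$, adding these two bounds gives $k\ge c_0\ln(1/\varepsilon\delta)/\varepsilon^2$ for a sufficiently small absolute constant $c_0$. ∎
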